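# The Learnable Part of Label-Preserving Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala et al. (2019) count a perturbation as adversarial only if it preserves the label of a base classifier, and show that accuracy and robustness are then compatible. Their robust classifier is the base classifier itself. We ask how much of this gain is available to a classifier that has to be learned, and give an exact answer for every norm, every base classifier and every distribution with a density. Suppose only the location of the problem is unknown. Then the standard and adversarial risks that can be approached with finitely many samples and label queries are exactly those of continuous scores. This region has an optimal transport formula, and the trade-off disappears if and only if a one-sided margin condition holds. The best learnable robust error lies between the optimal errors under the old definition at radii $\epsilon/2$ and $\epsilon$. For a learner, the new definition is therefore worth at most a factor of two in the radius.

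## 1 Introduction

The usual adversarial risk requires a classifier to keep its prediction on a ball of radius $\epsilon$ around each input. This can conflict with accuracy (Tsipras et al., 2018). Suggala et al. (2019) trace the conflict to perturbations that change the true label. They fix a base classifier $g$ and allow only perturbations with $g(x+\delta)=g(x)$. When $g$ is a Bayes rule, it minimizes the standard risk and the new adversarial risk simultaneously. They leave open how to minimize their objective with black-box access to $g$.

For the old definition, the optimal risk is given by optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2019, 2022). Continuous predictors approach it, and it can be learned (Li and Telgarsky, 2023).

Less is known when the adversary is constrained by the ground truth. For the error-region risk, which counts every mistake in the ball, Diochnos et al. (2019) prove sample lower bounds that are exponential in the dimension for concentrated distributions. Gourdeau et al. (2019, 2022) rule out distribution-free learning and show limits of local label queries. Tanner et al. (2024) and Vilucchio et al. (2025) compute high-dimensional limits of label-preserving errors for linear predictors on Gaussian data. Barati et al. (2023) propose, on topological and empirical grounds, that continuity of the hypothesis obstructs robustness. To our knowledge, no earlier work determines what an arbitrary learner can achieve on a given problem.

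A simple example shows that something is lost. Let $x$ be uniform on $[-1,1]$, let $\epsilon$ be small, and let $g(x)=\mathrm{sign}(x-\theta)$ with $\theta$ near $0$ and unknown. Suppose a learned threshold $\hat\theta$ exceeds $\theta$ by any small amount. Every point of $(\hat\theta,\hat\theta+\epsilon)$ can then be moved into $(\theta,\hat\theta]$, where it keeps its true label and is misclassified. So the adversarial risk is $\epsilon/2$, however good the estimate. The negative class, on the other hand, is completely safe. In higher dimensions the learner chooses which class to expose at each boundary point. These choices interact, because one input can reach many boundary points.

**Contributions.** Section 3 characterizes the learnable pairs of risks. Our lower bounds are exact constants that hold at every sample size, in every dimension, and with unrestricted label queries. They also apply to the error-region risk, whose adversary is stronger. We give a black-box training procedure that attains the learnable optimum. Section 4 derives the transport formula, compares the two definitions, and finds the condition under which the trade-off vanishes. Section 5 works out the Gaussian mixture of Suggala et al., including adversaries that must stay away from the true boundary.

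## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed balls $B(x,r)$, and a radius $\epsilon>0$. Let $(x,y)\sim P$ with $y\in\{-1,1\}$. **Throughout, the marginal $\mu$ of $x$ has a Lebesgue density.** Write $P_\pm(A)=P(x\in A,\,y=\pm1)$, let $R^*$ be the Bayes risk, and set $\mathrm{sign}(0)=-1$.

The base classifier is any Borel map $g:\mathbb R^d\to\{-1,1\}$. Let $G_\pm=\{g=\pm1\}$, let $\mu_\pm$ be the restriction of $\mu$ to $G_\pm$, and let $\Gamma=\overline{G_+}\cap\overline{G_-}$ be the decision boundary. The adversary can move $x$ within
$$N(x)=\{z\in B(x,\epsilon): g(z)=g(x)\}.$$

A *score* is a Borel map $h:\mathbb R^d\to[-1,1]$, and a *classifier* is a score with values $\pm1$. With $u_h=(1-gh)/2$, define
$$R(h)=\mathbb E\,\frac{1-yh(x)}2,\qquad T(h)=\mathbb E\sup_{N(x)}u_h,\qquad R_{\rm adv}(h)=T(h)-\mathbb E\,u_h(x).$$
For a classifier, $R$ and $R_{\rm adv}$ are the $0/1$ standard and adversarial risks of Suggala et al. The *robust error* $T$ is the probability that $N(x)$ contains a disagreement with $g$. For a general score, these quantities are half their hinge-loss versions. The training objective is $J_\lambda=R+\lambda R_{\rm adv}$, with $\lambda\ge0$. The suprema above are universally measurable, and we use completed measures.

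## 3 Learnable Adversarial Risk

**Definition 1 (Learner).** A learner draws i.i.d. samples, uses private randomness, and queries the base classifier at adaptively chosen points. It halts almost surely and outputs a classifier $\hat f$. Its decisions and the value $\hat f(x)$ are jointly Borel in the samples, the randomness, the answers and $x$.

A learner could have one problem built in, so something must be hidden from it. We hide only a translation. Let $P_\theta$ be the law of $(x+\theta,y)$ and let $g_\theta=g(\cdot-\theta)$. A superscript $\theta$ marks risks on $(P_\theta,g_\theta)$. The learner may know $P$ and $g$ completely, but not $\theta$. Lower bounds in this model apply to any class of problems that contains the small translates of $(P,g)$.

Let $\mathcal C$ be the set of continuous scores, and define
$$\mathcal K=\overline{\{(r,a): r\ge R(h),\ a\ge R_{\rm adv}(h)\text{ for some }h\in\mathcal C\}},$$
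$$V_\lambda=\inf_{h\in\mathcal C}J_\lambda(h),\qquad F=\inf_{h\in\mathcal C}T(h).$$
Here the loss is charged to $h$ itself and not to its sign. The set $\mathcal K$ is convex, because $R$ is affine and $R_{\rm adv}$ is convex. We call $F$ the *floor*.

**Theorem 1.** *For every $(P,g)$ the following hold.*

1. *(**Lower bound**). For every learner and Lebesgue almost every $\theta$, with probability one,*
$$\big(R^\theta(\hat f),R^\theta_{\rm adv}(\hat f)\big)\in\mathcal K\qquad\text{and}\qquad T^\theta(\hat f)\ge F.$$
2. *(**Upper bound**). For every $(r,a)\in\mathcal K$ and $\eta>0$, some learner that makes no queries satisfies $\mathbb E R^\theta(\hat f)\le r+\eta$ and $\mathbb E R^\theta_{\rm adv}(\hat f)\le a+\eta$ for all $\theta$.*

The learner's output need not have any regularity. Continuity enters because averaging a classifier over any set of shifts of positive measure gives a continuous score, whose risks are at most the averaged risks. Averaging over a group is a classical device, as in the Hunt–Stein theorem. The proof of Part 1 applies equally if label queries are replaced by arbitrary yes/no questions about the problem.

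### 3.1 Adversarial Training with a Black Box

The learner in Part 2 knows $P$ and $g$. We now remove this knowledge under a mild condition, which excludes features such as isolated points of one class.

Call $g$ *thick* if for every $M$ there are $k,r_0>0$ such that, whenever $\|z\|\le M$ and $r<r_0$, the set $B(z,r)\cap G_{g(z)}$ contains a ball of radius $r^k$. Halfspaces and classes with Lipschitz boundary are thick.

Given $n$ samples, put $L=\log n$ and proceed as follows.

1. Query $g$ at the samples and on the grid $Q_n=n^{-1/(2d)}\mathbb Z^d\cap B(0,L)$.
2. Let $N_n(x)=\{x\}\cup\{z\in Q_n\cap B(x,\epsilon+L^{-2}):g(z)=g(x)\}$. Among $L$-Lipschitz scores vanishing outside $B(0,L)$, find a minimizer $\hat h$ of
$$\hat J_n(h)=\frac1n\sum_{i=1}^n\Big[\frac{1-y_ih(x_i)}2+\lambda\Big(\max_{N_n(x_i)}u_h-u_h(x_i)\Big)\Big].$$
3. Draw $t$ uniformly from $[-1,1]$ and output $\hat f_n=\mathrm{sign}(\hat h-t)$.

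For fixed $d$ this uses $O(n)$ queries. By Lipschitz extension, Step 2 is a finite linear program.

**Theorem 2.** *For every $P$, every thick $g$ and every $\lambda\ge0$, we have $\mathbb E\,|J_\lambda(\hat f_n)-V_\lambda|\to0$.*

Thus one procedure attains $V_\lambda$ on all these problems, and by Theorem 1 no procedure does better outside a null set of translates.

## 4 Relation to the Old Definition

An *attack* is a pair of measures $(\nu_+,\nu_-)$, where $\nu_s$ can be coupled with $\mu_s$ on the set $\{(x,z):\|x-z\|\le\epsilon,\ z\in\overline{G_s}\}$. So each class may be pushed up to the boundary, but not across it. Let $\mathcal A$ be the set of attacks, and let $\|\rho\|_{\rm TV}$ be the total mass of $|\rho|$.

**Theorem 3.** *For every $(P,g)$ and $\lambda\ge0$,*
$$V_\lambda=\frac12-\frac12\min_{\mathcal A}\big\|P_+-P_-+\lambda(\nu_+-\mu_+)-\lambda(\nu_--\mu_-)\big\|_{\rm TV},$$
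$$F=\max_{\mathcal A}\,(\nu_+\wedge\nu_-)(\Gamma).$$

The floor is the largest mass of opposite-label pairs that can meet on the true boundary. The minimax argument follows those for the old definition (Pydi and Jog, 2022; Frank and Niles-Weed, 2022). There, transport gives the optimum over all classifiers. Here, the minimum of $T$ over all classifiers is zero, and transport gives the cost of having to learn.

To compare the definitions, write the optimal old robust error, with labels given by $g$, as
$$H^*(r)=\inf_f\mu\{x: f(z)\ne g(x)\text{ for some }z\in B(x,r)\}.$$

**Theorem 4.** *For every $(P,g)$,*
$$H^*(\epsilon/2)\le F\le H^*(\epsilon).$$
*Neither radius can be improved by a constant factor.*

### 4.1 One-Sided Margin

Suggala et al. show that the old definition has no trade-off when no mass lies within $\epsilon$ of the boundary. For learners, the new definition needs a one-sided version of this condition.

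**Theorem 5.** *Suppose $g$ is a Bayes rule, $P(y=1\mid x)\neq\frac12$ almost surely, and $\mu(\Gamma)=0$. Then $\min\{a:(R^*,a)\in\mathcal K\}=F$. Moreover, $F=0$ if and only if*
$$\min\{\mu_+(B(z,\epsilon)),\ \mu_-(B(z,\epsilon))\}=0\quad\text{for every }z\in\Gamma.\tag{1}$$
*If (1) fails and $\lambda>(\frac12-R^*)/F$, then every minimizer of $r+\lambda a$ over $\mathcal K$ has $r>R^*$.*

So a learner whose standard risk tends to $R^*$ pays adversarial risk at least $F$ in the limit. When (1) fails, it can pay less only by giving up accuracy.

## 5 The Gaussian Mixture Model

Let $y$ be uniform and $x\mid y\sim\mathcal N(ybv,I_d)$, where $b>0$ and $v$ is a Euclidean unit vector. Let $g(x)=\mathrm{sign}(v\cdot x)$, and measure perturbations in the Euclidean norm $|\cdot|$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The density of $v\cdot x$ is $m(t)=\frac12(\varphi(t-b)+\varphi(t+b))$.

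### 5.1 Optimal and Standard Training

**Theorem 6.**

1. *(**Optimal learners**). We have $F=\int_0^\epsilon m(t)\,dt$ and $V_\lambda=R^*+\min_{s\in[0,\infty]}\Lambda(s)$, where*
$$\Lambda(s)=\int_0^s\tanh(bt)\,m(t)\,dt+\lambda\int_s^{s+\epsilon}m(t)\,dt.$$
*If $\cosh(b\epsilon)<e^{\epsilon^2/2}$, and in particular if $b\le1$, then $V_\lambda<R^*+\lambda F$ for every $\lambda>0$.*
2. *(**Standard training**). If unit vectors $v_k\ne v$ converge to $v$, then*
$$R_{\rm adv}\big(\mathrm{sign}(v_k\cdot x)\big)\to2\int_0^\epsilon m(t)\,\Phi\big(\sqrt{\epsilon^2-t^2}\big)\,dt>F.$$

For $b=\epsilon=1$ the floor is about $0.24$, and every positive $\lambda$ makes it worthwhile to give up accuracy. Part 2 shows that consistent estimation of $v$ does not even reach the floor, although the Bayes rule is unique and belongs to the model. Reaching the floor takes a deliberate bias toward one class.

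### 5.2 Adversaries That Keep a Margin

Perturbations landing extremely close to $\Gamma$ might be considered harmless. As in Tanner et al. (2024), we therefore let the adversary move only to points with $|v\cdot z|\ge\tau$. Let $T_\tau$ be the robust error with $N(x)$ replaced by $\{x\}\cup\{z\in N(x):|v\cdot z|\ge\tau\}$. The unknown is now the direction $v$.

**Theorem 7.** *Let $d\ge2$, $\beta\in(0,\frac12]$, $\tau\in(0,1]$ and $nb^2\ge4d/\beta$. Consider learners with $n$ samples and $q$ queries, and put*
$$\tau^*=2^{-q/(d-1)}\sqrt{d/(nb^2)}.$$

1. *(**Lower bound**). There is an absolute constant $C$ such that, for uniformly random $v$, every learner satisfies*
$$\Pr\big(T_\tau(\hat f)\le F-\beta\big)\le\frac{12}{\beta^2}\Big(\frac{C\tau}{\beta\tau^*}\Big)^{d-1}.$$
2. *(**Upper bound**). Let $\rho=64\tau^*/\sqrt\beta$ and $A=2+b+\epsilon$. Some estimator $\hat v$ satisfies, for every $v$ and with probability at least $1-\beta$,*
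$$T_\tau\big(\mathrm{sign}(\hat v\cdot x)\big)\le A\rho/\tau,\qquad T\big(\mathrm{sign}(\hat v\cdot x-\sqrt\rho)\big)\le F+A\sqrt\rho.$$

For fixed $b$ and $\epsilon$ and small $\tau^*$, the optimal robust error thus falls from $F$ to $0$ at the scale $\tau\asymp\tau^*$.

## 6 Summary and Future Work

Under the label-preserving definition, a Bayes-optimal base classifier is both accurate and robust, but learners can match it only under a one-sided margin condition. We determined what they can achieve in general and gave a black-box procedure that achieves it.

Three questions remain. Theorem 2 gives no rate, and its grid is impractical in high dimensions, so efficient learners for structured problems are needed. Our proofs use a density and do not cover data on lower-dimensional sets. Finally, rounding a score by a threshold is specific to two classes.

## References

- R. Barati, R. Safabakhsh, M. Rahmati (2023). On continuity of robust and accurate classifiers. arXiv:2309.17048.
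- A. N. Bhagoji, D. Cullina, P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
- L. Bungert, N. García Trillos, R. Murray (2021). The geometry of adversarial training in binary classification. arXiv:2111.13613.
- D. Diochnos, S. Mahloujifar, M. Mahmoody (2019). Lower bounds for adversarially robust PAC learning. arXiv:1906.05815.
- A. Fawzi, H. Fawzi, O. Fawzi (2018). Adversarial vulnerability for any classifier. arXiv:1802.08686.
- N. Frank, J. Niles-Weed (2022). Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098.
- P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell (2019). On the hardness of robust classification. arXiv:1909.05822.
- P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell (2022). When are local queries useful for robust learning? arXiv:2210.06089.
- A. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
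- J. D. Li, M. Telgarsky (2023). On achieving optimal adversarial test error. arXiv:2306.07544.
- M. S. Pydi, V. Jog (2019). Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.
- M. S. Pydi, V. Jog (2022). The many faces of adversarial risk. arXiv:2201.08956.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.
- A. S. Suggala, A. Prasad, V. Nagarajan, P. Ravikumar (2019). Revisiting adversarial risk. AISTATS. arXiv:1806.02924.
- K. Tanner, M. Vilucchio, B. Loureiro, F. Krzakala (2024). A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry (2018). Robustness may be at odds with accuracy. arXiv:1805.12152.
- M. Vilucchio, L. Zdeborová, B. Loureiro (2025). On the existence of consistent adversarial attacks in high-dimensional linear classification. arXiv:2506.12454.

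## A Proof of Theorem 1

### A.1 Intermediate Results

**Lemma 1.** *(a) For $S\subset\mathbb R^d$ and $r>0$, the set $\{x:\mathrm{dist}(x,S)=r\}$ is Lebesgue null.*

*(b) For a score $h$, let $U_r(x)=\sup\{u_h(z):z\in B(x,r)\cap G_{g(x)}\}$. For $\mu$-almost every $x$, the map $r\mapsto U_r(x)$ is continuous at $\epsilon$.*

*Proof.* (a) We may assume $S\neq\emptyset$. The distance function is Lipschitz, so it is differentiable with zero gradient at almost every point of a level set. But at each point of this level set it decreases at unit rate toward a nearest point of $\overline S$.

(b) The map is monotone. If it jumps at $\epsilon$, choose a rational $c$ strictly between its one-sided limits. Then $x$ is at distance exactly $\epsilon$ from $G_{g(x)}\cap\{u_h>c\}$. Apply (a) to these countably many sets. ∎

**Lemma 2.** *(a) Let $f_\xi$ be a random classifier, jointly Borel in $(\xi,x)$, and let $h=\mathbb E_\xi f_\xi$. Then*
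$$R(h)=\mathbb E_\xi R(f_\xi),\qquad T(h)\le\mathbb E_\xi T(f_\xi),\qquad R_{\rm adv}(h)\le\mathbb E_\xi R_{\rm adv}(f_\xi).$$

*(b) For any score $h$, equality holds for $f_t=\mathrm{sign}(h-t)$ with $t$ uniform on $[-1,1]$.*

*(c) All three risks are continuous under locally uniform convergence of scores.*

*Proof.* (a) Both $R$ and $u_h$ are affine in $h$, and $\sup\mathbb E_\xi u_{f_\xi}\le\mathbb E_\xi\sup u_{f_\xi}$.

(b) We have $\mathbb E_tf_t=h$. For $x\in G_+$ and all but at most one $t$,
$$\sup_{N(x)}u_{f_t}=\mathbf 1\{\inf\nolimits_{N(x)}h<t\}.$$
The mean of the right side is $\sup_{N(x)}u_h$. The case $x\in G_-$ is symmetric.

(c) This follows by dominated convergence. ∎

Part (b) is the coarea identity used for the old definition by Bungert et al. (2021) and Li and Telgarsky (2023).

### A.2 Main Argument

**A fixed classifier.** Fix a classifier $f$. Let $\Psi$ be either $T$ or $\alpha R+\alpha'R_{\rm adv}$ with $\alpha,\alpha'\ge0$. We claim that
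$$\Psi^\theta(f)\ge\inf_{\mathcal C}\Psi\quad\text{for almost every }\theta.\tag{2}$$
Otherwise the reverse strict inequality holds on a compact set $\Theta$ of positive volume. Define
$$h(x)=\frac1{\mathrm{vol}(\Theta)}\int_\Theta f(x+\theta)\,d\theta=\frac1{\mathrm{vol}(\Theta)}\int f(z)\,\mathbf 1_\Theta(z-x)\,dz.$$
Translation is continuous in $L^1$, so $h\in\mathcal C$. Since $\Psi^\theta(f)=\Psi(f(\cdot+\theta))$, Lemma 2(a) gives
$$\Psi(h)\le\frac1{\mathrm{vol}(\Theta)}\int_\Theta\Psi^\theta(f)\,d\theta<\inf_{\mathcal C}\Psi,$$
a contradiction.

The set $\mathcal K$ is closed, convex and upward closed. Its complement is therefore a countable union of open half-planes $\{\alpha r+\alpha'a<c\}$ with $\alpha,\alpha'\ge0$. By (2), the set $Z(f)$ of shifts at which $f$ violates either conclusion of Part 1 is null.

**A learner.** Let $\omega$ be the private randomness. For $n\ge0$ and a finite answer string $\sigma$, let $f_{n,\sigma}(S,\omega)$ be the output when the learner sees the sample $S$ of size $n$, receives the answers $\sigma$, and halts. Set it to a constant if the learner does not halt there.

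Under $P_\theta$, the sample $S$ has a density $p_\theta$ with respect to a product of Lebesgue and counting measures. By a union bound and Tonelli's theorem,
$$\int\Pr\nolimits_\theta\big(\theta\in Z(\hat f)\big)\,d\theta\le\sum_{n,\sigma}\mathbb E_\omega\int\!\!\int\mathbf 1\{\theta\in Z(f_{n,\sigma}(S,\omega))\}\,p_\theta(S)\,d\theta\,dS.$$
Every inner integral is zero. This proves Part 1.

**Upper bound.** Choose $h\in\mathcal C$ with $R(h)<r+\eta$ and $R_{\rm adv}(h)<a+\eta$. For each coordinate, choose a level at which the quantile of $\mu$ is unique. Let $\hat\theta$ be the vector of empirical quantiles minus the quantiles of $\mu$. The law of $\hat\theta-\theta$ does not depend on $\theta$, and $\hat\theta\to\theta$ almost surely.

Output $\mathrm{sign}(h(\cdot-\hat\theta)-t)$ with $t$ uniform on $[-1,1]$. By Lemma 2(b), its risks averaged over $t$ are those of $h(\cdot+\theta-\hat\theta)$ on $(P,g)$. By Lemma 2(c) and bounded convergence, their expectations tend to the risks of $h$. A large enough sample proves Part 2. ∎

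## B Proof of Theorem 2

Let $\mathcal H_n$ be the class in Step 2, and let $J_n(h)=\mathbb E\hat J_n(h)$.

**Estimation.** Round the values of each $h\in\mathcal H_n$ to multiples of $1/L$ on an $L^{-2}$-net of $B(0,L)$. This gives a cover of $\mathcal H_n$ in the supremum norm with radius $O(1/L)$ and log-cardinality $O(L^{3d}\log L)$. Each summand of $\hat J_n$ lies in $[0,1+\lambda]$ and is $(1+\lambda)$-Lipschitz in $h$. Hoeffding's inequality and a union bound give
$$\mathbb E\sup_{\mathcal H_n}|\hat J_n-J_n|\to0.\tag{3}$$

**The grid adversary is strong enough.** Fix $M$. For every $k$, the grid spacing is $o(L^{-2k})$. By thickness, for large $n$ every $z$ with $\|z\|\le M+\epsilon$ is within $L^{-2}$ of a point of $Q_n$ with the same label. Hence $\sup_{N(x)}u_h\le\max_{N_n(x)}u_h+1/L$ for all $\|x\|\le M$ and $h\in\mathcal H_n$. Therefore
$$J_\lambda(h)\le J_n(h)+\lambda/L+\lambda\mu(\|x\|>M)\quad\text{for all }h\in\mathcal H_n.\tag{4}$$

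**It is not too strong.** A fixed compactly supported Lipschitz score $h_0$ belongs to $\mathcal H_n$ for large $n$. By Lemma 1(b), $\limsup_n J_n(h_0)\le J_\lambda(h_0)$. Such scores approximate every continuous score locally uniformly, so the infimum of $J_\lambda(h_0)$ is $V_\lambda$.

Combining this with (3) and (4), and letting $M\to\infty$, gives $\limsup_n\mathbb EJ_\lambda(\hat h)\le V_\lambda$. By Lemma 2(b), the same bound holds for $\mathbb EJ_\lambda(\hat f_n)$.

**Rounding.** For $h\in\mathcal C$, the average of $\mathrm{sign}(h-t)$ over any interval of values of $t$ is continuous. By Lemma 2(a), the average of $J_\lambda(\mathrm{sign}(h-t))$ over that interval is at least $V_\lambda$. Lebesgue differentiation gives $J_\lambda(\mathrm{sign}(h-t))\ge V_\lambda$ for almost every $t$. So $J_\lambda(\hat f_n)-V_\lambda$ is almost surely nonnegative, and its mean tends to zero. ∎

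## C Proof of Theorem 3

Let $h\in\mathcal C$ and $x\in G_s$. For every $r>\epsilon$, continuity of $h$ gives
$$U_\epsilon(x)\le\max_{B(x,\epsilon)\cap\overline{G_s}}\frac{1-sh}2\le U_r(x).$$
By Lemma 1(b), the first inequality is an equality for almost every $x$. The maximizers form a Borel relation with nonempty compact sections, and every such relation has a Borel selection (Kechris, 1995, Theorem 18.18). Pushing $\mu_s$ forward along the selection gives an optimal attack, so
$$T(h)=\max_{\mathcal A}\Big[\frac12-\frac12\int h\,d(\nu_+-\nu_-)\Big].$$
Also $R(h)=\frac12-\frac12\int h\,d(P_+-P_-)$ and $\mathbb Eu_h=\frac12-\frac12\int h\,d(\mu_+-\mu_-)$. Writing $\rho_\nu$ for the signed measure in the theorem, we obtain
$$J_\lambda(h)=\max_{\mathcal A}\Big[\frac12-\frac12\int h\,d\rho_\nu\Big].$$

The admissible couplings have a fixed first marginal, move mass a bounded distance, and are supported on a closed set. They form a convex, tight and weakly closed family. Hence $\mathcal A$ is convex and weakly compact.

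Sion's (1958) theorem allows an infimum over a convex set to be exchanged with a maximum over a compact convex set, provided the payoff is affine and continuous in each argument. It applies here with the supremum norm on $\mathcal C$. Since $\sup_{\mathcal C}\int h\,d\rho=\|\rho\|_{\rm TV}$, the formula for $V_\lambda$ follows.

The same exchange for $T$ gives
$$F=\max_{\mathcal A}\tfrac12\big(1-\|\nu_+-\nu_-\|_{\rm TV}\big)=\max_{\mathcal A}\,(\nu_+\wedge\nu_-)(\mathbb R^d).$$
Finally, $\nu_+\wedge\nu_-$ is concentrated on $\overline{G_+}\cap\overline{G_-}=\Gamma$. ∎

## D Proof of Theorem 4

**Upper bound.** Given a classifier $f$, let $A_s=\{x\in G_s:f=s\text{ on }B(x,\epsilon)\}$, and take compact sets $K_s\subset A_s$. The two compact sets $K_s+B(0,\epsilon)$ are disjoint, so some $h\in\mathcal C$ equals $s$ on each. Then $F\le T(h)\le1-\mu(K_+)-\mu(K_-)$. Inner regularity and an infimum over $f$ give $F\le H^*(\epsilon)$.

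**Lower bound.** Given $h\in\mathcal C$ and $t\in[-1,1]$, put
$$A_+=\{x\in G_+:\inf\nolimits_{N(x)}h>t\},\qquad A_-=\{x\in G_-:\sup\nolimits_{N(x)}h<t\}.$$
The mean of $\mu(A_+\cup A_-)$ over uniform $t$ is $1-T(h)$. Fix a $t$ that achieves at least this value.

Suppose $x\in A_+$ and $x'\in A_-$ satisfy $\|x-x'\|<\epsilon$. By connectedness, the segment between them contains some $z\in\Gamma$. This point is at distance less than $\epsilon$ from both, so it lies in the closures of both $N(x)$ and $N(x')$. Then $h(z)>t$ and $h(z)<t$, which is impossible. Hence $\mathrm{dist}(A_+,A_-)\ge\epsilon$.

We finish with a nearest-point construction, as in Fawzi et al. (2018). Let $f=1$ exactly where $\mathrm{dist}(\cdot,A_+)<\epsilon/2$. Then $f=s$ on the open ball of radius $\epsilon/2$ around each point of $A_s$. By Lemma 1(a), the same holds for the closed ball around almost every such point. Thus $H^*(\epsilon/2)\le T(h)$.

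**Sharpness.** Let $d=1$ and $g=\mathrm{sign}$. If $\mu$ is uniform on $[-1,1]$ and $\epsilon<1$, Theorem 3 gives $F=\epsilon/2$. For $r\le\frac12$, pairing $x\in(0,2r)$ with $x-2r$ shows that $H^*(r)\ge r$. So the lower radius cannot be increased.

If $\mu$ is uniform on $[-2,-1]\cup[1,2]$, then $H^*(1)=0$, while $F>0$ for every $\epsilon>1$. So the upper radius cannot be decreased. ∎

## E Proof of Theorem 5

If $\Gamma=\emptyset$, then $g$ is constant and the claims are immediate. Assume $\Gamma\ne\emptyset$.

**The floor at Bayes accuracy.** We have $R(h)-R^*=\int\kappa u_h\,d\mu$, where $\kappa=|2P(y=1\mid x)-1|$ is almost surely positive. So $R(h_k)\to R^*$ forces $\mathbb Eu_{h_k}\to0$. For continuous $h_k$ this gives $\liminf R_{\rm adv}(h_k)\ge F$.

Conversely, given $h\in\mathcal C$, let $h_k$ be $h+kg\,\mathrm{dist}(\cdot,\Gamma)$ clipped to $[-1,1]$. It is continuous, because $g$ is locally constant off $\Gamma$. Also $u_{h_k}\le u_h$, and $u_{h_k}\to0$ off $\Gamma$. Hence $R(h_k)\to R^*$ and $R_{\rm adv}(h_k)\le T(h)$. Since $\mathcal K$ is closed, $(R^*,F)\in\mathcal K$.

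**The margin condition.** If (1) fails at $z$, an attack can move positive mass from both classes to $z$. Theorem 3 then gives $F>0$.

If (1) holds, the closed sets $S_s=\{z\in\Gamma:\mu_s(B(z,\epsilon))=0\}$ cover $\Gamma$. The open $\epsilon$-neighborhood of $S_s$ is a countable union of $\mu_s$-null balls. By Lemma 1(a), the closed neighborhood is also $\mu_s$-null. Every attack therefore has $\nu_s(S_s)=0$, and so $F=0$.

Finally, the score $h=0$ shows that $(\frac12,0)\in\mathcal K$. For $\lambda>(\frac12-R^*)/F$, its objective value is below $R^*+\lambda F$. ∎

## F Proofs of Section 5

Write $x=tv+w$. Then $t$ has density $m\le\frac12$, and $w$ is an independent standard Gaussian vector in $v^\perp$.

### F.1 Proof of Theorem 6

**Optimal learners.** Mass $\int_0^\epsilon m$ of each class can reach $\Gamma$, and orthogonal projection sends these two portions to the same measure. Theorem 3 gives the value of $F$.

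We have $|2P(y=1\mid x)-1|=\tanh(b|t|)$. So for $0<s<\infty$, the classifier $\mathrm{sign}(t-s)$ has objective $R^*+\Lambda(s)$. Averaging over a short interval of thresholds gives a continuous score. By Lemma 2(a) and the continuity of $\Lambda$ on $[0,\infty]$, we get $V_\lambda\le R^*+\min\Lambda$.

For the reverse inequality, fix $h\in\mathcal C$ and restrict the adversary to moves along $v$. By Lemma 2(b), it suffices to bound the excess objective, conditional on $w$, of $\psi(t)=\mathrm{sign}(h(w+tv)-c)$ for each level $c\ne h(w)$. This function is constant near $0$. By symmetry, assume it equals $-1$ there. Put
$$E=\{t>0:\psi(t)=-1\},\qquad s=\inf\{t\ge0:E\cap(t,t+\epsilon)=\emptyset\}\in(0,\infty].$$
Every point of $(0,s)$ is within $\epsilon$ of a point of $E$, so it is either misclassified or vulnerable. If $s<\infty$, then $E\cap(s,s+\epsilon)=\emptyset$, and $s\in\overline E$ by minimality. So every point of $(s,s+\epsilon)$ is correctly classified and vulnerable. The excess objective is therefore at least
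$$\int_0^s\min\{\tanh(bt),\lambda\}\,m(t)\,dt+\lambda\int_s^{s+\epsilon}m(t)\,dt.$$
Let $t_\lambda$ solve $\tanh(bt_\lambda)=\lambda$, with $t_\lambda=\infty$ if $\lambda\ge1$. The last display equals $\Lambda(s)$ if $s\le t_\lambda$, and is at least $\Lambda(t_\lambda)$ otherwise. This proves the formula.

Lastly, $\Lambda(0)=\lambda F$ and $\Lambda'(0)=\lambda m(0)\big(e^{-\epsilon^2/2}\cosh(b\epsilon)-1\big)$. The derivative is negative under the stated condition.

**Standard training.** For large $k$, write $v_k\propto v+\alpha e$, where $e\perp v$ is a unit vector and $0<\alpha\to0$. Let $\zeta=e\cdot x$. The errors in $G_+$ form the wedge $\{0<t\le-\alpha\zeta\}$. For $t>0$, the distance from $(t,\zeta)$ to this wedge tends to $\sqrt{t^2+\max(\zeta,0)^2}$. So the contribution of $G_+$ to $T$ tends to $\int_0^\epsilon m(t)\Phi(\sqrt{\epsilon^2-t^2})\,dt$. The other class is symmetric, and the probability of disagreeing with $g$ tends to zero. ∎

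### F.2 Proof of Theorem 7

We first show that a single classifier can beat the floor only near a few directions.

**Lemma 3.** *For a classifier $f$, let $W(f)$ be the set of directions $v$ for which $T_\tau(f)\le F-\beta$. Then $W(f)$ is covered by at most $6/\beta^2$ balls of radius $4\tau/\beta$ centered on the sphere.*

*Proof.* Fix $v\in W(f)$. Call $w\in v^\perp$ *good* if $f(z)=\mathrm{sign}(v\cdot z)$ for all $z\in B(w,\beta)$ with $|v\cdot z|\ge\tau$. Let $p$ be the Gaussian probability that $w$ is good.

If $w$ is not good and $0<t\le\epsilon-\beta$, then at least one of $w\pm tv$ is counted in $T_\tau$. Since $m\le\frac12$ and $F\le\frac12$,
$$F-\beta\ge T_\tau(f)\ge(1-p)(F-\beta/2)\ge F-\beta/2-p/2.$$
Hence $p\ge\beta$. As $\varphi(\beta/4)>\frac13$, the set $D_v=\{w+sv:w\text{ good},\ |s|\le\beta/4\}$ has standard Gaussian measure at least $\beta^2/6$.

Suppose $v,v'\in W(f)$ satisfy $|v-v'|>4\tau/\beta$, and that $D_v$ meets $D_{v'}$. Then there are good points $w$ for $v$ and $w'$ for $v'$ with $|w-w'|\le\beta/2$. Let $e=(v-v')/|v-v'|$, so that $v\cdot e=-v'\cdot e=|v-v'|/2$. Take $z=w+\beta e/2$ if $v'\cdot w\le0$, and $z=w-\beta e/2$ otherwise.

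Then $z\in B(w,\beta)\cap B(w',\beta)$. The numbers $v\cdot z$ and $v'\cdot z$ have opposite signs and absolute values above $\tau$. So $f(z)$ would have to take both values, a contradiction.

The sets $D_v$ of a family with pairwise distances above $4\tau/\beta$ are therefore disjoint. Such a family has at most $6/\beta^2$ members, and a maximal one gives the cover. ∎

**Lower bound.** A spherical cap of Euclidean radius $r$ has uniform measure at most $r^{d-1}$. So $W(f)$ has measure at most $6\beta^{-2}(4\tau/\beta)^{d-1}$.

Let $X=n^{-1/2}\sum_iy_ix_i\sim\mathcal N(b\sqrt n\,v,I_d)$, with density $p_v$. The sample is a function of $X$, the labels and the centered vectors $y_ix_i-X/\sqrt n$. The latter two are independent of $(X,v)$. Given these and the private randomness, the learner has at most $2^q$ possible outputs for each $X$. Integrating first over $v$, the probability in question is at most
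$$2^q\cdot6\beta^{-2}(4\tau/\beta)^{d-1}\int\sup_vp_v(X)\,dX.$$
Let $Z$ be a standard normal scalar. Polar coordinates and Minkowski's inequality give
$$\int\sup_vp_v=\frac{2\int_0^\infty r^{d-1}\varphi(r-b\sqrt n)\,dr}{\mathbb E|Z|^{d-1}}\le2\Big(1+\frac{b\sqrt n}{\|Z\|_{L^{d-1}}}\Big)^{d-1}.$$
We have $nb^2\ge d$, and $\|Z\|_{L^{d-1}}\ge c\sqrt d$ for an absolute $c>0$. So the right side is at most $2(C'b\sqrt{n/d})^{d-1}$, which proves Part 1.

**Estimating the direction.** Let $v_0=X/|X|$ and $\rho_0=2\sqrt{d/(\beta nb^2)}\le1$. By Markov's inequality, with probability at least $1-\beta$,
$$|v_0-v|\le\frac{2|X-b\sqrt n\,v|}{b\sqrt n}\le\rho_0.$$
We work on this event. Outside it, the learner stops if its query budget runs out. If $q<3(d-1)$, take $\hat v=v_0$.

Otherwise, choose an orthonormal basis $(e_j)$ of $v_0^\perp$ and write $v\propto v_0+\sum_j\xi_je_j$, where $|\xi|\le2\rho_0$. A query at $e_j-tv_0$ returns $\mathrm{sign}(\xi_j-t)$. Let $\ell=2\rho_0/\sqrt{d-1}$. Scanning from $0$ in steps of $\ell$ locates $\xi_j$ in an interval of length $\ell$ with at most $2+|\xi_j|/\ell$ queries. By Cauchy–Schwarz, this costs at most $3(d-1)$ queries in total.

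Next, bisect each interval $\lfloor q/(d-1)\rfloor-3$ times. This gives $\hat\xi$ with $|\hat\xi-\xi|\le32\rho_02^{-q/(d-1)}=\rho$. Let $\hat v$ be the normalization of $v_0+\sum_j\hat\xi_je_j$. Normalization is $1$-Lipschitz on vectors of norm at least one. So in both cases $|\hat v-v|\le\rho$.

**Bounding the risks.** Put $\Delta(x)=|(\hat v-v)\cdot x|+\epsilon\rho$. Then $|(\hat v-v)\cdot z|\le\Delta(x)$ on $B(x,\epsilon)$, and $\mathbb E\Delta\le(A-1)\rho$.

First consider $\mathrm{sign}(\hat v\cdot x)$. An error at $z\in N(x)$ with $|v\cdot z|\ge\tau$ requires $\Delta(x)\ge\tau$, which has probability at most $(A-1)\rho/\tau$. An error at $x$ itself has probability at most $\rho$. Indeed, if $\rho\le1$ then $\hat v\propto v+\alpha e$ for a unit $e\perp v$ and $0\le\alpha\le2\rho$, and an error requires $t$ to lie between $0$ and $-\alpha\,e\cdot x$. Since $\tau\le1$, the total is at most $A\rho/\tau$.

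Now consider $\mathrm{sign}(\hat v\cdot x-s)$ with $s=\sqrt\rho$. If $\Delta(x)<s$ and $t\notin(0,\epsilon+2s]$, this classifier agrees with $g$ on all of $N(x)$. Its robust error is therefore at most
$$\int_0^{\epsilon+2s}m(t)\,dt+\Pr(\Delta\ge s)\le F+s+(A-1)s=F+A\sqrt\rho.\qquad∎$$
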